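# Worst-Case Loss of Large Dimensional Two-Step Adaptive Subspace Detectors

Claude

*Autonomous unpublished manuscript*

**Abstract**—A two-step adaptive subspace detector estimates the clutter covariance and inserts the estimate into a subspace matched filter. We determine how much output signal-to-interference-plus-noise ratio (SINR) this architecture can lose, and how the loss falls when $L$ estimates are combined. The clutter is Gaussian with an arbitrary but bounded condition number, the signal subspace has fixed rank $r$, and the ratio of dimension to training size tends to $c$. The estimators are arbitrary unitarily equivariant functions of the training data, and may be tuned to the subspace over any subexponential list of candidates. The benchmark is the best filter that is equivariant under the rotations fixing the steering vectors. For $r>L$, we construct scenarios in which every such design loses a factor arbitrarily close to $(1-c)^{-1/L}$ or more in some direction when $c<1$, and an arbitrarily large factor when $c\ge1$. For $c<1$, this bound is exact when $L=1$, and $L$ explicit diagonal loadings attain it up to a factor that tends to one as $c\uparrow1$. For $r\le L$ and $c<1$, the worst-case loss is only $O(r^2\lceil\log\frac1{1-c}\rceil)$.

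**Index Terms**—Adaptive subspace matched filters, covariance shrinkage, diagonal loading, lower bounds, random matrix theory.

## I. INTRODUCTION

Subspace detectors protect a radar against steering errors by searching for the target in a subspace of rank $r$ [1]. In their two-step form, the $N\times N$ clutter covariance is replaced by an estimate computed from $n$ secondary data. With the sample covariance matrix, the output SINR is asymptotically a fraction $1-N/n$ of its clairvoyant value. This is the Reed–Mallett–Brennan (RMB) loss [2].

Regularization can recover part of this loss. For one steering vector, the best diagonal loading was studied in [3], [4]. Ben Atitallah, Kammoun, Alouini and Al-Naffouri [5] treated the adaptive subspace matched filter (ASMF). They found its limiting law for the regularized sample covariance and Tyler estimators, and tuned the regularization by maximizing the limiting SINR. It is natural to ask how far that design can be improved, and whether a better covariance estimator is the way to improve it.

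Later work gives reasons to try better estimators. Robinson, Malinas and Hero [6] proved that nonlinear shrinkage is optimal within a class of shrinkage rules for one uniformly random steering vector. An analogue for Hotelling's test appears in [7]. In the related problem of regression with one response, combinations of ridge penalties and optimal spectral filters are studied in [8]–[10]. Lower bounds over all beamformers are given in [11], for one look direction and fixed dimension. None of these works addresses a requirement specific to subspace detection: the same estimate has to serve every direction of the subspace.

We show that this requirement is an obstruction. Our setting is Gaussian clutter of bounded condition number, with $r$ fixed and $N/n\to c$. For $c<1$ and $r=2$, there is already a scenario in which every equivariant estimator, even one designed for that scenario, falls short of a simple adaptive filter by almost the full RMB factor in some direction. Combining $L<r$ estimates can at best divide the worst-case loss in decibels by $L$. An explicit bank of loadings achieves this as $c\uparrow1$. At $L=r$, the growth in $1/(1-c)$ drops from polynomial to at most logarithmic. The lower bound assumes no continuity of the estimators, nor that they keep the sample eigenvectors.

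Section II sets up the problem and Section III describes the estimators. Section IV states the results, and Section V evaluates them. Proofs are in the appendices.

*Notations:* $(\cdot)^*$ is the conjugate transpose and $R^{-*}=(R^{-1})^*$. The Euclidean and spectral norms are $\|\cdot\|$, and the Frobenius norm is $\|\cdot\|_F$. The standard normal distribution function is $\Phi$. Random quantities converge in probability unless stated otherwise, and "w.h.p." means with probability tending to one.

## II. PROBLEM STATEMENT

We observe secondary data $X=[x_1,\dots,x_n]$ and test

$$H_0:\ y=x_0,\qquad H_1:\ y=\alpha v+x_0,\quad v=Hb.$$

Here $H=[h_1,\dots,h_r]$ is known, $b\in\mathbb C^r$ is a unit vector and $\alpha>0$. A *scenario* is a sequence of pairs $(C,H)$ satisfying the following assumptions.

**Assumption A-1.** The vectors $x_0,\dots,x_n$ are independent $\mathcal{CN}(0,C)$. The spectrum of $C$ lies in $[a_0,1/a_0]$ for some $a_0>0$ independent of $N$, and $N/n\to c\in(0,\infty)$.

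**Assumption A-2.** The rank $r$ is fixed and $H^*H=I_r$. In an orthonormal basis beginning with the columns of $H$, write

$$C=\begin{bmatrix}\Omega_N+B^*DB&B^*D\\ DB&D\end{bmatrix},\qquad D=\sum_i t_iu_iu_i^*,$$

with the $u_i$ orthonormal. Then $\Omega_N\to\Omega$, and the measures $\frac1n\sum_i\delta_{t_i}$ and $\sum_it_iB^*u_iu_i^*B\,\delta_{t_i}$ converge weakly to $\nu$ and $\beta$.

These convergences always hold along subsequences. The measure $\nu$ has mass $c$. We do not normalize the trace of $C$, since ratios of SINRs are scale invariant.

A filter $w\ne0$ has output SINR

$$\operatorname{sinr}(w;v)=\frac{|v^*w|^2}{w^*Cw}.$$

Our benchmark is the best filter with no prior knowledge of the orientation of the clutter outside the signal subspace. Precisely, consider all sequences of measurable filters such that $w(UX)=Uw(X)$ for every unitary $U$ with $UH=H$. Let $f_{\rm opt}(b)$ be the supremum of the numbers $f$ for which one such sequence has $\operatorname{sinr}(w;Hb)\ge f$ w.h.p.

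## III. COVARIANCE ESTIMATORS AND FILTER BANKS

### A. Equivariant estimators

An *equivariant estimator* of $C^{-1}$ is a measurable $N\times N$ matrix $P(X)$ such that $P(UX)=UP(X)U^*$ for every unitary $U$. It may use auxiliary randomness independent of $X$. Examples are all functions of $S=XX^*/n$, all nonlinear shrinkage rules, and the inverses of the Tyler and regularized Tyler estimators.

An *$L$-bank* is a tuple $\mathcal P=(P_1,\dots,P_L)$ of equivariant estimators, selected from a list of $e^{o(N)}$ tuples fixed before sampling. The list may be designed for the scenario, and the selection may use $X$, $H$ and even $C$. Define

$$\operatorname{sinr}(\mathcal P;v)=\max\Big\{\operatorname{sinr}(w;v):\ w=\sum_{l=1}^LP_lHc_l,\ c_l\in\mathbb C^r\Big\},$$

with $\operatorname{sinr}(0;v)=0$. Given the training data, the outputs $H^*P_l^*y$ are jointly Gaussian with noncentrality $\alpha^2\operatorname{sinr}(\mathcal P;v)$. The numerator of the ASMF is a quadratic form in these outputs, with $L=1$.

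A bank has *loss at most $K$* if, for every $b$ and $\delta>0$,

$$\operatorname{sinr}(\mathcal P;Hb)\ge f_{\rm opt}(b)/K-\delta\quad\text{w.h.p.}$$

Let $\mathcal L(c,r,L)$ be the supremum over scenarios of the infimum of this loss over $L$-banks. The bank is thus chosen after the scenario.

### B. Asymptotic behaviour of loaded filters

For $\lambda>0$, set

$$W(\lambda)=(S+\lambda I)^{-1}H\,[H^*(S+\lambda I)^{-1}H]^{-1},$$

and let $\kappa=\kappa(\lambda)$ be the positive solution of

$$\lambda=\ell(\kappa)\triangleq\kappa\Big(1-\int\frac{t\,\nu(dt)}{t+\kappa}\Big).\tag{1}$$

For $c<1$ we also allow $\lambda=\kappa=0$. Define

$$\gamma(\kappa,\kappa')=\int\frac{t^2\,\nu(dt)}{(t+\kappa)(t+\kappa')},\qquad V(\kappa,\kappa')=\Omega+\int\frac{\kappa\kappa'\,\beta(dt)}{(t+\kappa)(t+\kappa')}.$$

A repeated argument is written once, so that $\ell'(\kappa)=1-\gamma(\kappa)$.

**Lemma 1.** *Under A-1 and A-2,*

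$$W(\lambda)^*CW(\lambda')\to\Upsilon(\kappa,\kappa')\triangleq\frac{V(\kappa,\kappa')}{1-\gamma(\kappa,\kappa')}.$$

*Proof.* This is a standard computation, included in Appendix A. □

Since $H^*W=I$, one loading has limiting SINR

$$f(\kappa;b)=(1-\gamma(\kappa))\,b^*V(\kappa)^{-1}b.$$

This is the limit of the criterion $\mu(\rho)^*\Sigma(\rho)^{-1}\mu(\rho)$ of [5], with $\lambda=\rho/(1-\rho)$.

## IV. LOSS OF TWO-STEP SUBSPACE DETECTORS

### A. A lower bound for all equivariant estimators

**Theorem 2 (Lower bound).** *Let $c>0$, $r>L\ge1$ and $\delta>0$. Let $q\in(0,1)$ satisfy $q^L>1-c$. There is a scenario, in which $C$ has $L+1$ distinct eigenvalues, with the following properties.*

1. *For each $k\le L+1$ there is a fixed $\lambda_k>0$ such that the filter $(S+\lambda_kI)^{-1}h_k$ has limiting SINR at least $q^{k-1}-\delta$ in direction $h_k$.*
2. *For every $L$-bank $\mathcal P$, w.h.p. there is $k\le L+1$ such that $\operatorname{sinr}(\mathcal P;h_k)\le q^k+\delta$.*

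*Proof.* See Appendix B. □

The scenario has $L$ layers of strong clutter. Direction $h_k$ needs the first $k-1$ layers cancelled, and cancelling one more costs a factor $q$ in estimation noise. The directions therefore call for $L+1$ different depths of cancellation, which $L$ estimates cannot supply.

The theorem covers the tuning in [5] over a whole interval $[\rho_0,1]$ with $\rho_0>0$, because a fine grid approximates the SINR uniformly there. Item 2 also holds for compound Gaussian secondary data with speckle covariance $C$, since independent textures are a form of auxiliary randomness.

### B. Matching upper bounds

Let $c<1$. To show that no other scenario or competitor gives a much larger gap, we first bound the benchmark. Let $F$ be the limiting spectral law of $X^*X/n$, so that

$$\int\frac{F(dx)}{x+\lambda}=\frac1{\kappa(\lambda)}.$$

This extends $\kappa$, and (1), to $\mathbb C\setminus(-\infty,0]$. The law $F$ has an atom $1-c$ at zero and a continuous density on $(0,\infty)$, where its transform has finite boundary values [12]. Where the density is positive, put $\kappa_x=\kappa(-x+i0)$. Then $\Im\kappa_x>0$, and the density equals $\Im\kappa_x/(\pi|\kappa_x|^2)$. Put $\kappa_x=0$ at $x=0$, and define

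$$V_x=\Omega+\int\frac{|\kappa_x|^2\,\beta(dt)}{|t+\kappa_x|^2},\qquad J(b)=\int b^*V_x^{-1}b\;F(dx).$$

**Proposition 3.** *Assume A-1, A-2 and $c<1$. Consider any tests invariant under $(y,X)\mapsto(Uy,UX)$ for all unitary $U$ with $UH=H$. If $\limsup P_{\rm fa}\le\eta\in(0,1)$, then*

$$\limsup P_{\rm d}\le\Phi\big(\Phi^{-1}(\eta)+\alpha\sqrt{2J(b)}\big).$$

*Moreover, $f_{\rm opt}(b)\le J(b)$.*

*Proof.* See Appendix C. □

We now specify a bank. Let $G=X^*X/n$ and $\hat\lambda_L=0$. For $j<L$, let $\hat\lambda_j>0$ solve

$$\frac{\big(\operatorname{tr}(G+\lambda I)^{-1}\big)^2}{n\operatorname{tr}(G+\lambda I)^{-2}}=\Big(1-\frac Nn\Big)^{j/L}.\tag{2}$$

These loadings use only the sample eigenvalues.

**Theorem 4 (Upper bounds).** *Let $c<1$ and $q=(1-c)^{1/L}$. In every scenario:*

1. *The bank $P_j=(S+\hat\lambda_jI)^{-1}$, $j\le L$, has loss at most*
$$K_L(c)\triangleq\min\Big\{\frac1{1-c},\ \frac1q\cdot\frac{(1+2\sqrt q)(1+3\sqrt q)}{1-\sqrt q}\Big\}.$$
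2. *Some bank of $r$ loadings, depending on the scenario, has loss at most $7r^2\lceil\ln\frac1{1-c}\rceil$.*

*Proof.* See Appendix D. □

Letting $\delta\downarrow0$ and $q^L\downarrow\max(1-c,0)$ in Theorem 2 gives the following.

**Corollary 5.** *If $r>L$ and $c<1$, then*

$$(1-c)^{-1/L}\le\mathcal L(c,r,L)\le K_L(c).$$

*In particular, $\mathcal L(c,r,1)=1/(1-c)$ for every $r\ge2$, and for fixed $L<r$,*

$$\mathcal L(c,r,L)\sim(1-c)^{-1/L}\qquad(c\uparrow1).$$

*If $r>L$ and $c\ge1$, then $\mathcal L(c,r,L)=\infty$. If $r\le L$ and $c<1$, then $\mathcal L(c,r,L)\le7r^2\lceil\ln\frac1{1-c}\rceil$.*

## V. NUMERICAL VALUES

The table evaluates Corollary 5 for $r=3$. Its first row has the rank and aspect ratio simulated in [5].

| $c$ | One estimate (exact) | Two estimates (bounds) |
|---|---|---|
| 0.5 | 3.0 dB | 1.5 to 3.0 dB |
| 0.99 | 20 dB | 10 to 16.7 dB |
| 0.9999 | 40 dB | 20 to 22.4 dB |

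These are worst-case values. The scenarios of Theorem 2 have large condition numbers, and we make no claim that the Toeplitz example of [5] incurs these losses.

## VI. CONCLUSION

For subspaces of rank at least two and $c<1$, the largest SINR improvement available over the best two-step design with one equivariant estimate is exactly the RMB factor. No choice of equivariant estimator removes this gap, while letting the loading depend on the direction realizes it. With $L<r$ estimates, the gap is asymptotic to the $L$-th root of that factor as $c\uparrow1$. Its exact value for $2\le L<r$ and fixed $c<1$ remains open.

## APPENDIX A: PROOF OF LEMMA 1

Let $R=(S+\lambda I)^{-1}$ and $R'=(S+\lambda'I)^{-1}$, with $\lambda,\lambda'>0$. For deterministic unit vectors $u,u'$, the deterministic equivalents recalled in [5, Sec. IV] give

$$\lambda u^*Ru'-\kappa u^*(C+\kappa I)^{-1}u'\to0,\qquad 1+\tfrac1n\operatorname{tr}CR\to\kappa/\lambda.\tag{3}$$

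Let $R_i,R_i'$ omit the sample $x_i$. Then

$$u^*RSR'u'=\frac1n\sum_i\frac{u^*R_ix_ix_i^*R_i'u'}{(1+x_i^*R_ix_i/n)(1+x_i^*R_i'x_i/n)}.$$

The numerators are bounded in $L^2$. The denominators are at least one and tend to $\kappa\kappa'/(\lambda\lambda')$. Also $\mathbb E\|(R-R_i)u\|^2=O(1/n)$. Hence

$$\mathbb E\,u^*RCR'u'=\frac{\kappa\kappa'}{\lambda\lambda'}\,\mathbb E\,u^*RSR'u'+o(1).$$

Both forms have variance $O(1/n)$ by the Gaussian Poincaré inequality.

For $\lambda\ne\lambda'$, we have $RSR'=(\lambda R-\lambda'R')/(\lambda-\lambda')$ and $\lambda-\lambda'=(\kappa-\kappa')(1-\gamma(\kappa,\kappa'))$. By (3),

$$H^*RCR'H=\frac{\kappa\kappa'}{\lambda\lambda'}\,\frac{H^*C(C+\kappa I)^{-1}(C+\kappa'I)^{-1}H}{1-\gamma(\kappa,\kappa')}+o_p(1).$$

Normalizing gives $W(\lambda)^*CW(\lambda')=W_0(\kappa)^*CW_0(\kappa')/(1-\gamma(\kappa,\kappa'))+o_p(1)$, where $W_0$ is defined like $W$ with $C$ in place of $S$. The blocks of $W_0(\kappa)$ are $I$ and $-(D+\kappa I)^{-1}DB$, so $W_0(\kappa)^*CW_0(\kappa')\to V(\kappa,\kappa')$. Equal loadings follow by equicontinuity. So do zero loadings when $c<1$, because $\|S^{-1}\|$ is then bounded w.h.p. □

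## APPENDIX B: PROOF OF THEOREM 2

We need two deterministic lemmas. The first is a matrix version of the coherence-reducing reweighting of Cohen *et al.* [13].

**Lemma 6.** *Let $\Psi$ be a space of $N\times N$ matrices of dimension at most $L$, and let $\tau>0$. There is $0\preceq\Xi\preceq I$ with $\operatorname{rank}(I-\Xi)\le L/\tau$ such that $\|\Xi^{1/2}M\|^2\le\tau\|\Xi^{1/2}M\|_F^2$ for all $M\in\Psi$.*

*Proof.* Let $M_1,\dots,M_L$ span $\Psi$, and put $G(\Xi)_{ll'}=\operatorname{tr}M_l^*\Xi M_{l'}$. For $s>0$, the function

$$\log\det(sI+G(\Xi))-\tau\log\det\Xi$$

attains its minimum on $0\prec\Xi\preceq I$. At a minimizer, put

$$\tilde M_l=\sum_{l'}M_{l'}[(sI+G)^{-1/2}]_{l'l},\qquad A=\sum_l\tilde M_l\tilde M_l^*.$$

The negative gradient is $Y=\tau\Xi^{-1}-A$. The feasible directions $-uu^*$ and $I-\Xi$ show that $Y\succeq0$ and $Y(I-\Xi)=0$. Thus $\Xi^{1/2}A\Xi^{1/2}=\tau I-Y$. This positive semidefinite matrix has trace at most $L$ and equals $\tau I$ on the range of $I-\Xi$, which gives the rank bound.

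For $M=\sum c_lM_l$, Cauchy–Schwarz gives $MM^*\preceq(s\sum|c_l|^2+\|\Xi^{1/2}M\|_F^2)A$. Conjugate by $\Xi^{1/2}$ and take a limit point of $\Xi$ as $s\downarrow0$. □

**Lemma 7.** *Given $L$ and $\vartheta\in(0,1)$, there is $\Gamma\ge1$ with the following property. Let $0=F_0\le F_1\le\dots\le F_{L+1}$ be Hermitian forms on a space of dimension at most $L$, with $F_{L+1}$ positive definite. Then, for some $1\le p\le L+1$,*

$$F_p\le\vartheta^2(\Gamma F_{p-1}+\vartheta F_{L+1}).\tag{4}$$

*Proof.* Otherwise take counterexamples with $\Gamma\to\infty$, of a common dimension and with $F_{L+1}$ the squared Euclidean norm. For every $p$, some unit vector $\psi_p$ violates (4). Along a subsequence the forms and vectors converge, and the limits satisfy $F_{p-1}(\psi_p)=0<F_p(\psi_p)$. The kernels of the limiting forms then decrease strictly $L+1$ times, which is impossible. □

**1) The scenario.** Put $m=L+1$. Fix a small $\vartheta$, take $\Gamma$ from Lemma 7, and then take $\varepsilon$ small in terms of both. None of these depends on $N$.

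Split the coordinates into $m$ consecutive blocks, with projections $E_j$ and sizes $N_j$, where

$$N_j/n\to q^{j-1}-q^j\quad(j\le L),\qquad N_m/n\to c-1+q^L>0.$$

Let $e_{kj}$ be the $k$-th coordinate vector of block $j$, and put $t_j=\varepsilon^{j-m}$. Define

$$C=\sum_jt_jE_j,\qquad g_k=\sum_j\sqrt{\theta_{kj}}\,e_{kj},\qquad h_k=C^{-1/2}g_k,$$

$$\theta_{kj}=\begin{cases}1,&j=m,\\ \Gamma,&j\le L,\ j<k,\\ \vartheta,&k\le j\le L.\end{cases}$$

The $h_k$ are orthogonal, with $\|h_k\|^2=1+O(\Gamma\varepsilon)$. Normalizing them gives a scenario and changes the SINRs by a factor arbitrarily close to one. We work with the unnormalized vectors.

**2) Proof of item 1.** Take $\lambda_k=t_k/\sqrt\varepsilon$ and $\kappa=\kappa(\lambda_k)$. By (1), $q^L-c\sqrt\varepsilon\le\lambda_k/\kappa\le1$. So, as $\varepsilon\to0$, the ratio $\kappa/(t_j+\kappa)$ tends to $0$ for $j<k$ and to $1$ for $j\ge k$. By Appendix A, the limiting SINR is

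$$(1-\gamma(\kappa))\frac{(h_k^*(C+\kappa I)^{-1}h_k)^2}{h_k^*C(C+\kappa I)^{-2}h_k}\ \xrightarrow[\varepsilon\to0]{}\ \frac{q^{k-1}}{1+(m-k)\vartheta}.$$

This proves item 1.

For item 2 we may assume $c<1$. If $c\ge1$, discard coordinates of the last block on which $H$ vanishes, until the aspect ratio has a limit in $(1-q^L,1)$. Deleting these coordinates from a filter cannot lower its SINR. The corresponding compression of an equivariant estimator is again equivariant, with the discarded data as auxiliary randomness.

Below, $K$ and the constants in $O(\cdot)$ depend only on $c,q,L,r$.

**3) Sample eigenvectors.** Write $S=U\Lambda U^*$ with decreasing eigenvalues. Put

$$\bar S=C^{-1/2}SC^{-1/2},\qquad\bar\Lambda=C^{-1}\Lambda,\qquad R=C^{1/2}UC^{-1/2}.$$

Factor $\bar S=T\Delta T^*$, with $T$ block unit lower triangular and $\Delta=\operatorname{diag}(\Delta_j)$. The extreme eigenvalues of $\bar S$ tend to $(1\pm\sqrt c)^2$ [14]. So w.h.p. $\bar S,\bar\Lambda,T,\Delta$ and their inverses have norm at most $K$. Since $R^*\bar SR=\bar\Lambda$, the same holds for $R$.

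The blocks satisfy $R_{ij}=(t_i/t_j)(R^{-*})_{ij}$. Thus, up to $O(\varepsilon)$, $R$ is block upper triangular and $R^{-*}$ is block lower triangular. They have the same block diagonal part $Y$. Comparing triangular parts in $\Delta T^*R=T^{-1}R^{-*}\bar\Lambda$ gives

$$R=T^{-*}Y+O(\varepsilon),\qquad R^{-*}=TY+O(\varepsilon),\qquad\Delta Y=Y\bar\Lambda+O(\varepsilon).\tag{5}$$

Let $E_{\le p}=\sum_{j\le p}E_j$. Since $E_{\le p}=R^{-1}E_{\le p}RE_{\le p}+O(\varepsilon)$, every matrix $M$ satisfies

$$\|ME_{\le p}\|_F\le K\|MR^{-1}E_{\le p}\|_F+K\varepsilon\|M\|_F.\tag{6}$$

**4) The cost of cancelling $p$ layers.** Fix $1\le p\le L$ and put $a=q^p$. Let the subscript $+$ denote the first $p$ blocks and $-$ the others. Define

$$\hat B=\bar S_{++}^{-1}\bar S_{+-},\qquad Z=\begin{bmatrix}0&-\hat B\\0&I\end{bmatrix}E_m,\qquad\mathcal K=R^*(E_m-aZ)R^{-*}.$$

For $p=m$, put $a=0$ and $Z=0$, and define $\mathcal K$ by the same formula.

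Condition on the $+$ rows of the data. By Gaussian regression, the columns of $\hat B$ are independent $\mathcal{CN}(0,\bar S_{++}^{-1}/n)$. They are independent of the Schur complement $T_{--}\Delta_{--}T_{--}^*$. Moreover $n^{-1}\operatorname{tr}\bar S_{++}^{-1}\to(1-a)/a$ by the Marchenko–Pastur law. Hence

$$\|aZe_{pm}\|^2\to a.\tag{7}$$

We claim that w.h.p.

$$\sum_{i\text{ in blocks }>p}|\mathcal K_{ii}|^2\le K\sqrt\varepsilon\,N.\tag{8}$$

By (5), $\mathcal K=Y^*\mathcal K^\circ Y+O(\varepsilon)$ with $\mathcal K^\circ=T^{-1}(E_m-aZ)T$. The $-$ rows of $T^{-1}$ are $T_{--}^{-1}[-\hat B^*,I]$. Therefore

$$\mathcal K^\circ_{--}=T_{--}^{-1}\big((1-a)I-a\hat B^*\hat B\big)E_mT_{--}.$$

Replace the middle bracket by $-a(\hat B^*\hat B-n^{-1}(\operatorname{tr}\bar S_{++}^{-1})I)$, at a cost $o_p(1)$ in norm. Condition also on the Schur complement, and fix $j>p$. In an eigenbasis of $\Delta_j$, with eigenvalues $y_i$, every entry of $\mathcal K^\circ_{jj}$ now has second moment at most $K/n$.

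Split $\mathcal K^\circ_{jj}=A_1+A_2$, where $A_1$ keeps the entries with $|y_i-y_{i'}|\le\sqrt\varepsilon$. The matrix $\Delta_j$ is white Wishart with limiting aspect ratio in $(0,1)$, so its limiting density is bounded. W.h.p. there are thus at most $K\sqrt\varepsilon N^2$ such entries, and the conditional mean of $\|A_1\|_F^2$ is at most $K\sqrt\varepsilon N$. The Gaussian Poincaré inequality bounds the conditional variance of $\|A_1\|_F$ by $K/n$. So $\|A_1\|_F^2\le K\sqrt\varepsilon N$ w.h.p.

Dividing the other entries by $y_i-y_{i'}$ gives $A_2=\Delta_jA_3-A_3\Delta_j$, with $\|A_3\|_F\le K\sqrt{N/\varepsilon}$. By (5), $Y_j^*A_2Y_j$ is within $K\sqrt{\varepsilon N}$, in Frobenius norm, of a commutator with the diagonal matrix $\bar\Lambda_j$. That commutator has zero diagonal. This proves (8).

**5) Use of equivariance.** Let $U_0\Sigma Q_0^*$ be a singular value decomposition of a copy of $X$. Independently, draw a Haar block diagonal unitary $O$, a diagonal matrix $\Theta$ of independent uniform phases, and a Haar unitary $Q$ of size $n$. By Gaussian invariance we may take

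$$X=OU_0\Theta\Sigma Q^*,\qquad U=OU_0\Theta.$$

Then $R=OR_0\Theta$ and $Z=OZ_0O^*$, where the subscript $0$ refers to the copy. Condition on $U_0,\Sigma,Q$ and the auxiliary randomness, on the event that the bounds of step 3 and (8) hold for the copy and all $p$. Only $O$ and $\Theta$ remain random.

Fix one tuple of the list. Let $\Psi$ be the span of the matrices $C^{1/2}P_l(\Sigma Q^*)C^{-1/2}$, which are now deterministic. By equivariance, each filter $w$ of this tuple satisfies

$$C^{1/2}w=Rz,\qquad z=\sum_{k=1}^r\bar M_kR^{-1}g_k,\qquad\bar M_k\in\Psi.$$

Apply Lemma 6 with $\tau=1/(\vartheta^2N)$. Let $\Pi$ project onto the range of $I-\Xi$, whose dimension is at most $L\vartheta^2N$. On $\Xi^{1/2}\Psi$, define

$$F_j(M)=N^{-1}\|ME_{\le j}\|_F^2.$$

Then $\|M\|^2\le\vartheta^{-2}F_m(M)$. Choose $p$ satisfying (4), and put

$$M_k=\Xi^{1/2}\bar M_k,\qquad z'=\Xi^{1/2}z,\qquad u=R^*(E_m-aZ)e_{pm},$$

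$$\mathcal Q=\Gamma F_{p-1}(M_p)+\vartheta\sum_kF_m(M_k).$$

**6) Three estimates.** We show that, outside an event of exponentially small probability, all choices of $M_1,\dots,M_r$ satisfy

$$\|z'\|^2\ge\mathcal Q/K,\qquad|z'^*u|^2\le K\vartheta^2\mathcal Q,\qquad\|\Pi u\|^2\le K\vartheta^2.\tag{9}$$

First fix the $M_k$. The identity $\mathbb E\,OAO^*=\sum_jN_j^{-1}\operatorname{tr}(E_jA)E_j$ gives

$$\mathbb E_O\|z'\|^2=\sum_{k,j}\frac{\theta_{kj}}{N_j}\|M_k\Theta^*R_0^{-1}E_j\|_F^2,\qquad\mathbb E_O\|\Pi u\|^2\le K\vartheta^2,$$

$$\mathbb E_O\,z'^*u=N_m^{-1}\operatorname{tr}(\Theta M_p^*\Theta^*\mathcal K_0).$$

By (6), the first mean is at least $\mathcal Q/K$ once $\Gamma\varepsilon^2/\vartheta$ is small. Averaging the last mean over $\Theta$ leaves $N_m^{-1}\sum_i\overline{(M_p)_{ii}}(\mathcal K_0)_{ii}$. By Cauchy–Schwarz and (8), its squared modulus is at most

$$KF_p(M_p)+K\sqrt\varepsilon\,F_m(M_p).$$

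By (4), this is at most $K\vartheta^2\mathcal Q$ when $\sqrt\varepsilon\le\vartheta^3$.

Now expand the $M_k$ in an $F_m$-orthonormal basis, whose elements have spectral norm at most $1/\vartheta$. The quantities $\|z'\|^2$, $z'^*u$ and $\|\Pi u\|^2$ involve a bounded number of random coefficients. Each is Lipschitz in $O$ for the Frobenius metric, with a constant independent of $N$. On a product of unitary groups, a 1-Lipschitz real function deviates from its mean by $s$ with probability at most $2\exp(-k_0s^2\min_jN_j)$, where $k_0>0$ is absolute [15].

For a basis element, changing one phase of $\Theta$ changes the normalized trace above by at most $K/(\vartheta N)$, so the bounded differences inequality applies to it. Taking $s$ to be a sufficiently small constant proves (9). The failure probability is at most $Ke^{-k_1N}$, with $k_1>0$ independent of the tuple. A union bound gives (9) for the entire list w.h.p.

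**7) Proof of item 2.** We have $\|z'\|\le\|z\|\le K\|C^{1/2}w\|$. The vector $z-z'$ lies in the range of $\Pi$ and has norm at most $\|z\|$. Thus (9) gives

$$|z^*u|\le K\vartheta\|C^{1/2}w\|.$$

Since $\|C^{-1}g_p-e_{pm}\|\le\sqrt{L\Gamma}\,\varepsilon$,

$$w^*h_p=(C^{1/2}w)^*aZe_{pm}+z^*u+O(\sqrt\Gamma\varepsilon)\|C^{1/2}w\|.$$

By (7), w.h.p. every filter of the tuple has $\operatorname{sinr}(w;h_p)\le(\sqrt a+K\vartheta)^2$. As $a\le q^p$, taking $\vartheta$ small completes the proof. □

## APPENDIX C: PROOF OF PROPOSITION 3

We work under $H_0$. Notation introduced here is local, and $K$ depends only on the scenario. Put $M=n+1$. In the basis of A-2, split $[y,X]$ into its first $r$ rows $Z$ and its other rows $X_2$. We may write

$$X_2=\sqrt M\,U[\Lambda^{1/2},0]Q^*,\qquad\xi\triangleq ZQ=\sqrt M[B^*U\Lambda^{1/2},0]+\Omega_N^{1/2}E.$$

Here $Q$ is Haar, $E$ is standard complex Gaussian, and $Q$, $E$, $(U,\Lambda)$ are independent. Given $\Lambda$, the density of $U$ with respect to Haar measure is proportional to $\exp(-M\operatorname{tr}D^{-1}U\Lambda U^*)$. An invariant test is a function of $(Z,X_2^*X_2)$, hence of $(\xi,\Lambda,Q)$.

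Let $e=b^*\Omega_N^{-1/2}E$, a row vector whose entries have variance $s=b^*\Omega_N^{-1}b$. Let $e'$ be a conditionally independent copy of $e$ given $(\xi,\Lambda)$. We shall prove that, for a constant $J_*\in[0,J(b)]$,

$$ee'^*/M\to J_*.\tag{10}$$

The use of two copies follows the projection argument of Diaconis and Freedman [16].

**1) Why (10) suffices.** Let $\theta$ be the first column of $Q^*$. The full likelihood ratio is $\exp(2\alpha\Re(e\theta)-\alpha^2s)$. Let $\mathcal R$ be its conditional mean given $(\xi,\Lambda,Q)$. Put

$$\bar e=\mathbb E[e\mid\xi,\Lambda],\qquad\mathcal R_0=\exp(2\alpha\Re(\bar e\theta)-\alpha^2J_*).$$

By uniform integrability, (10) holds in $L^1$. Taking conditional means gives $e\bar e^*/M\to J_*$ and $\|\bar e\|^2/M\to J_*$.

The vector $\theta$ is uniform on the sphere and independent of $(e,e',\bar e)$. So $(e\theta,e'\theta,\bar e\theta)$ is asymptotically circular Gaussian with these covariances. Exponential moments are bounded, by $e\theta\sim\mathcal{CN}(0,s)$ and Jensen's inequality. Hence $\mathbb E\mathcal R^2$, $\mathbb E\mathcal R\mathcal R_0$ and $\mathbb E\mathcal R_0^2$ all tend to $\exp(2\alpha^2J_*)$, and $\mathcal R-\mathcal R_0\to0$ in $L^2$.

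For all $k\ge0$, we have $P_{\rm d}\le kP_{\rm fa}+\mathbb E(\mathcal R-k)_+$. Passing to the limit and optimizing over $k$ gives the Neyman–Pearson bound for a Gaussian shift, which is the first assertion.

Now suppose a benchmark filter has SINR at least $f>0$ w.h.p. Normalize it so that $w^*v=1$. The invariant test $\Re(w^*y)>\alpha/2$ has both error probabilities at most $\Phi(-\alpha\sqrt{f/2})+o(1)$. The first assertion forces $f\le J(b)$.

**2) A limiting measure.** Let $\lambda_1,\dots,\lambda_M$ be the entries of $\Lambda$, padded with zeros. Put $\sigma_N=M^{-1}\sum_i\xi_i\xi_i^*\delta_{\lambda_i}$, where $\xi_i$ is column $i$. With $S_+=(yy^*+XX^*)/M$, a Schur complement gives

$$[\lambda H^*(S_++\lambda I)^{-1}H]^{-1}=I+\int\frac{\sigma_N(dx)}{x+\lambda}.$$

By (3), $\sigma_N$ converges weakly to the matrix measure $\sigma$ with

$$\int\frac{\sigma(dx)}{x+\lambda}=\frac\Omega\kappa+\int\frac{\beta(dt)}{t+\kappa}.$$

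Its atom at zero is $(1-c)\Omega$. Where $F$ has positive density, Stieltjes inversion shows that the density of $\sigma$ is $V_x$ times that of $F$. Thus

$$\sigma(dx)\succeq V_x\,F(dx).\tag{11}$$

**3) The law of a few rows of $U$.** Fix $\delta\in(0,1)$. We first use the Weyl–von Neumann construction. Split the spectrum of $D$ into $O(1/h)$ intervals of length $h$. Let $\mathcal E$ be spanned by the corresponding spectral projections of the columns of $B$. It contains the range of $B$ and has dimension $d=O(1/h)$.

Delete the blocks of $D$ between $\mathcal E$ and $\mathcal E^\perp$, obtaining $D'=D_1\oplus D_2$. The deleted blocks have norm at most $h$ and rank at most $d$, so $\|D-D'\|_F^2=O(h)$. The spectrum of $D'$ stays in $[a_0,1/a_0]$. Choose $h$ so that the Kullback–Leibler divergence between the laws of $X_2$ under $D$ and $D'$ is at most $\delta M$.

Let $A$ consist of the $d$ rows of $U$ along $\mathcal E$. It determines $B^*U$. Let $\Lambda_A$ be the compression of $\Lambda$ to $\ker A$. Under $D'$, the log density of $A$ given $\Lambda$ is, up to a constant,

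$$-M\operatorname{tr}D_1^{-1}A\Lambda A^*+\chi(\Lambda_A),\qquad\chi(Y)=\log\int e^{-M\operatorname{tr}D_2^{-1}OYO^*}dO.\tag{12}$$

Fix $0<l_0<l_1$ such that the event $\mathcal G=\{\operatorname{spec}\Lambda\subset[l_0,l_1]\}$ holds w.h.p. We claim that there is $h'>0$, independent of $N$, with this property: on $\mathcal G$, replacing $A$ by $AO$ changes (12) by at most $\delta M$ whenever $O$ is unitary and $\|O\Lambda O^*-\Lambda\|\le h'$.

The first term changes by at most $Mdh'/a_0$. As a function of the eigenvalues, $\chi$ is symmetric and convex. Its partial derivatives are therefore ordered like the eigenvalues, and they lie in $[-M/a_0,0]$. For decreasing vectors $z,z'$ with entries in $[0,l_1]$, Abel summation gives

$$|\chi(z)-\chi(z')|\le\frac{2M}{a_0}\max_k\Big|\sum_{i\le k}(z_i-z_i')\Big|.$$

Since $\sum_{i\le k}z_i=\min_{0\le u\le l_1}\{ku+\sum_i(z_i-u)_+\}$, it suffices to make $\operatorname{tr}g(\Lambda_A)-\operatorname{tr}g(\Lambda_{AO})$ uniformly small for $g=(\cdot-u)_+$.

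By interlacing, $|\operatorname{tr}g(\Lambda)-\operatorname{tr}g(\Lambda_A)|\le d\int_0^{l_1}|g'|$ for absolutely continuous $g$ with $g(0)=0$. In this norm, finitely many polynomials approximate all the functions $(\cdot-u)_+$ to any given accuracy. Finally,

$$\operatorname{tr}\Lambda^k-\operatorname{tr}\Lambda_A^k=\operatorname{tr}\Lambda^k-\operatorname{tr}\big[(\Lambda(I-A^*A))^k\big]$$

is a fixed polynomial in the entries of the $d\times d$ matrices $A\Lambda^iA^*$, $i\le k$. These change by $O(h')$ when $A$ becomes $AO$. The claim follows.

**4) Change of measure.** Cover $[l_0,l_1]$ by finitely many disjoint short intervals in $(0,\infty)$ whose endpoints are not atoms of $\sigma$. Add one interval covering the remaining gap down to and including zero. These intervals $I_l$ divide the $M$ columns into groups of sizes $M_l$. From now on, a subscript $l$ denotes restriction to a group.

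On $\mathcal G$, round $\Lambda$ to a matrix $\tilde\Lambda$ that is constant on each group. Elsewhere put $\tilde\Lambda=\Lambda$. Define $\tilde E$ by

$$\xi=\sqrt M[B^*U\tilde\Lambda^{1/2},0]+\Omega_N^{1/2}\tilde E.\tag{13}$$

Take the intervals shorter than $h'$, and short enough that $\|\tilde E-E\|_F^2\le\delta M$.

Let $\mathbb P$ be the true law of $(\Lambda,A,\tilde E)$. Define $\mathbb Q$ as follows. Draw $(\Lambda,A)$ under $D'$. On $\mathcal G$, multiply $A$ on the right by independent Haar unitaries within the groups. Draw $\tilde E$ as an independent standard Gaussian matrix.

Changing $D$ contributes at most $\delta M$ to the divergence. Averaging over the rotations contributes at most $\delta M$, by the pointwise bound of step 3. The Gaussian shift contributes at most $\delta M$. So $\mathrm{KL}(\mathbb P\|\mathbb Q)\le3\delta M$. Under both laws, define $\xi$ by (13) and generate $e'$ from $(\xi,\Lambda)$ with the same kernel as before. This leaves the divergence unchanged.

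Let $\Pi=\bigoplus_l\Pi_l$, where $\Pi_l$ projects onto the orthogonal complement of the rows of $\xi_l$. Put $\tilde e=b^*\Omega_N^{-1/2}\tilde E$. Obtain $e''$ from $e'$ by zeroing each group for which $M_l<2r$ or $\|e_l'\|^2>2sM_l$.

Under $\mathbb Q$, on $\mathcal G$, the law of $(\xi,\tilde E)$ given $\Lambda$ is invariant under rotations within the groups. Given $(\xi,\Lambda,e')$, we may therefore rotate the vectors $\tilde e_l\Pi_l$ independently and uniformly within the ranges of the $\Pi_l$. A coordinate $z$ of a uniform unit vector in $\mathbb C^k$ satisfies $\mathbb E\exp(t\Re z)\le\exp(t^2/4k)$. Averaged over these rotations, the real and imaginary parts of $\tilde e\Pi e''^*$ thus have moment generating functions at most $\exp(t^2s\|\tilde e\|^2)$. Hence the event

$$\mathcal A=\mathcal G\cap\{\|\tilde e\|^2\le9sM,\ |\tilde e\Pi e''^*|>\delta^{1/4}M\}$$

has $\mathbb Q(\mathcal A)\le4\exp(-\sqrt\delta M/K)$. The entropy inequality

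$$\mathbb P(\mathcal A)\le\frac{\mathrm{KL}(\mathbb P\|\mathbb Q)+\ln2}{\ln(1/\mathbb Q(\mathcal A))}$$

gives $\mathbb P(\mathcal A)\le K\sqrt\delta+o(1)$.

Under $\mathbb P$, the entries of $e'$ are independent $\mathcal{CN}(0,s)$, independent of $\Lambda$. There are finitely many groups, so $\|e'-e''\|^2=o_p(M)$. Also $\|\tilde e-e\|^2\le s\delta M$. Therefore

$$\limsup\mathbb P\big(|e\Pi e'^*|>K\delta^{1/4}M\big)\le K\sqrt\delta.\tag{14}$$

**5) The remaining component.** Groups with $F(I_l)=0$ contribute $o_p(M)$ to $e(I-\Pi)e'^*$. For the others,

$$\xi_l\xi_l^*/M\to\sigma(I_l)\succ0,\qquad e_l\xi_l^*/M\to F(I_l)b^*.$$

The second limit uses the independence of $E$ and $(U,\Lambda)$. It also holds for $e'$, because $(e',\xi,\Lambda)$ has the same law as $(e,\xi,\Lambda)$. Thus

$$e(I-\Pi)e'^*/M\to J_\delta\triangleq\sum_{l:F(I_l)>0}F(I_l)^2\,b^*\sigma(I_l)^{-1}b.$$

Each term equals $\max_z\{2F(I_l)\Re(z^*b)-z^*\sigma(I_l)z\}$. By (11), this is at most $\int_{I_l}b^*V_x^{-1}b\,dF$. So $0\le J_\delta\le J(b)$. Let $\delta\downarrow0$ along a sequence for which $J_\delta$ converges. Together with (14), this proves (10). □

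## APPENDIX D: PROOF OF THEOREM 4

**1) A spectral inequality.** We first show that, for $k>0$,

$$\int\frac{k^2}{k^2+|\kappa_x|^2}\,F(dx)\le1-\gamma(k).\tag{15}$$

The function $\psi(\lambda)=1/(\kappa(\lambda)-k)$ maps the upper half-plane to the lower one, and $\lambda\psi(\lambda)\to1$ at infinity. So $\psi(\lambda)=\int\omega(dx)/(x+\lambda)$ for a probability measure $\omega$ on $\mathbb R$.

On $\lambda>0$, the function $\psi$ is real and analytic except for a pole at $\ell(k)>0$, with residue $1-\gamma(k)$. It is bounded on $\Re\lambda<\ell(k)/2$, because (1) keeps $\kappa(\lambda)$ away from $k$ there. Stieltjes inversion therefore identifies the remaining mass of $\omega$:

$$\gamma(k)=\int_{x>0}\frac{|\kappa_x|^2}{|\kappa_x-k|^2}\,F(dx).$$

Taking imaginary parts in $\ell(\kappa_x)=-x$ gives $\int t^2|t+\kappa_x|^{-2}\nu(dt)=1$. As $\nu$ has mass $c<1$, this forces $\Re\kappa_x<0$. Hence $|\kappa_x-k|^2\ge|\kappa_x|^2+k^2$, and (15) follows.

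**2) Bounding the benchmark.** The function $1-\gamma$ increases strictly from $1-c$ to $1$. Define $\infty=k_0>k_1>\dots>k_L=0$ by $1-\gamma(k_j)=q^j$, and put $f_j=f(k_j;b)$. For $1\le j\le L$, let

$$\mathcal B_j=\{x:\ q^{1/4}k_j\le|\kappa_x|<q^{1/4}k_{j-1}\}.$$

These sets carry all the mass of $F$. By (15), $F(\mathcal B_j)\le(1+\sqrt q)q^{j-1}$.

Since $|t+\kappa_x|\le t+|\kappa_x|$, we have $V(k_j)\preceq\max(1,k_j^2/|\kappa_x|^2)V_x$ when $\kappa_x\ne0$. For $j<L$ and $x\in\mathcal B_j$,

$$\max\Big(1,\frac{k_j^2}{|\kappa_x|^2}\Big)\le1+q^{-1/2}\frac{k_j^2}{k_j^2+|\kappa_x|^2}.$$

Indeed, $z-1\le q^{-1/2}z/(1+z)$ for $0\le z\le q^{-1/2}$. For $j=L$, simply use $V(0)=\Omega\preceq V_x$. Integrating and using (15) again,

$$\int_{\mathcal B_j}b^*V_x^{-1}b\,dF\le\big[(1+\sqrt q)q^{j-1}+q^{j-1/2}\big]\frac{f_j}{q^j}.$$

By Proposition 3,

$$f_{\rm opt}(b)\le\frac{1+2\sqrt q}q\sum_{j=1}^Lf_j.\tag{16}$$

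**3) Combining the loadings.** Take $w=\sum_jW(\ell(k_j))\Upsilon(k_j)^{-1}b$. Then $v^*w=\sum_jf_j$. The kernel $V$ is positive semidefinite, and the arithmetic–geometric mean inequality gives $1-\gamma(k_j,k_l)\ge(q^j+q^l)/2$. By Lemma 1 and Cauchy–Schwarz,

$$\lim w^*Cw\le\sum_{j,l}\frac{2q^{(j+l)/2}}{q^j+q^l}\sqrt{f_jf_l}\le\frac{1+3\sqrt q}{1-\sqrt q}\sum_jf_j.$$

The last step bounds each row sum by $1+4\sum_{i\ge1}q^{i/2}$. The limiting SINR is therefore at least $\frac{1-\sqrt q}{1+3\sqrt q}\sum_jf_j$. With (16), this gives the second term of $K_L(c)$. The first term follows from

$$f_{\rm opt}(b)\le\lim v^*C^{-1}v=b^*\Omega^{-1}b=f_L/(1-c).$$

By Cauchy–Schwarz, the left side of (2) increases from $1-N/n$ to $1$. It converges to $\kappa^{-2}/(-\partial_\lambda\kappa^{-1})=1-\gamma(\kappa)$. Hence $\hat\lambda_j\to\ell(k_j)$. Using the estimated loadings changes $w$ by $o_p(1)$, which proves item 1.

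**4) A bank of $r$ loadings.** Apply (16) with $L'=\lceil\ln\frac1{1-c}\rceil$ in place of $L$. Then $q\ge1/e$, so

$$f_{\rm opt}(b)\le(e+2\sqrt e)L'\sup_{\kappa\ge0}f(\kappa;b).$$

We select $r$ loadings by the barycentric spanner argument of [17]. The set

$$\mathcal S=\{\Upsilon(\kappa)^{-1/2}u:\ \kappa\ge0,\ \|u\|=1\}$$

is bounded and spans $\mathbb C^r$. Choose $g_1,\dots,g_r\in\mathcal S$ whose determinant has modulus within a factor $1.01$ of the supremum. Let $\kappa^{(1)},\dots,\kappa^{(r)}$ be their parameters. By Cramer's rule, every $g\in\mathcal S$ is a combination of the $g_l$ with coefficients of modulus at most $1.01$. For every $b$, it follows that

$$\sup_\kappa f(\kappa;b)=\sup_{g\in\mathcal S}|b^*g|^2\le(1.01r)^2\max_lf(\kappa^{(l)};b).$$

Since $1.01^2(e+2\sqrt e)<7$, item 2 follows. □
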